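# Exact PCFG Parsing Using Logarithmically Many Passes over the Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the inside probabilities of an $N$-word sentence, under any PCFG in Chomsky normal form with $m$ nonterminals, can be computed exactly in $\lfloor\log_2N\rfloor$ passes over the rule table while storing $\mathcal O(m^2N^2)$ numbers. For $N\le m^{0.16}$ this gives all marginals in $\mathcal O(m^{3+\epsilon})$ arithmetic operations, which is almost linear in the size of a dense grammar. We prove matching unconditional lower bounds for parsers that read the table sequentially, without preprocessing. With $m^\sigma$ bits of memory, $m$ large and $N$ at most a small power of $m$, the optimal number of passes is exactly $N-1$ for $1<\sigma<2$ and exactly $\lfloor\log_2N\rfloor$ for $2<\sigma<3$. In the same setting, any multiplicative approximation still needs $\Omega(\log N)$ passes.

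## 1 Introduction

When a probabilistic context-free grammar (PCFG) is large, parsing time is dominated by access to its rules. With $m$ nonterminals there can be $m^3$ binary rules, and the textbook inside algorithm visits each of them $\Theta(N^3)$ times on a sentence of $N$ words. Factoring the recursion lowers this to once per span, for a running time of $\mathcal O(m^3N^2+m^2N^3)$ (Eisner and Blatz, 2007; Dunlop et al., 2011). Handling all spans of equal width together, as vectorized parsers do (Rush, 2020), leaves $N-1$ passes over the grammar.

Cohen, Satta and Collins (2013) attack this cost by approximation. They replace the rule tensor with one of rank $r$ and parse in time $\mathcal O(rN^3+rmN^2)$. Their method underlies later work on very large grammars (Yang et al., 2021; Yang et al., 2022; Liu et al., 2023), and Fu et al. (2022) obtain savings by sampling instead. The decomposition helps only if the grammar is close to one of low rank. A count of parameters shows that a generic rule tensor has rank at least $m^2/3$, and the term $m^3N^2$ then returns.

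Fast matrix multiplication has mostly been used to improve the dependence on sentence length (Valiant, 1975), and the known converses concern the same dependence (Lee, 2002; Abboud et al., 2015). Applied to each width in turn, it gives time $\mathcal O(Nm^{3+\epsilon})$ for short sentences. We know of no earlier exact bound in which the size of the grammar is not multiplied by at least $N$.

In this paper we determine how many times a parser must read the grammar. We give an exact algorithm that makes $\lfloor\log_2N\rfloor$ passes and stores $\mathcal O(m^2N^2)$ numbers (Theorem 1). For $N\le m^{0.16}$ it can be run in $\mathcal O(m^{3+\epsilon})$ operations, so parsing with a dense grammar costs little more than reading it (Theorem 2). For sequential access without preprocessing, and $N$ at most a small power of $m$, we show that subcubic memory cannot save a single pass, and that subquadratic memory forces all $N-1$ passes (Theorem 3). With subcubic memory, multiplicative approximation saves at most a constant factor over our algorithm's passes (Theorem 4).

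Our algorithm rests on the fact that one child of every constituent covers at most half of it. The same fact underlies parallel recognition and circuit depth reduction (Ruzzo, 1980; Valiant et al., 1983). Our stages are close to the Newton steps of Esparza et al. (2010), each of which solves a linear system. The lower bounds adapt the pointer chasing argument of Nisan and Wigderson (1993) to polynomial maps; see Guha and McGregor (2008) for pointer chasing in streams.

## 2 Preliminaries

This section fixes notation and the model of access to the grammar. We write $[n]$ for $\{1,\dots,n\}$, and logarithms are in base 2 unless another base is shown.

### 2.1 PCFGs in Tensor Form

We follow the notation of Cohen et al. (2013). A PCFG in Chomsky normal form has nonterminals $[m]$ and three kinds of parameters:

- a tensor $T$ with $T_{a,b,c}=p(a\to b\ c\mid a)$;
- a matrix $Q$ with $Q_{a,x}=p(a\to x\mid a)$ for each word $x$;
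- a vector $\pi$ of root probabilities.

All vectors are columns. For $y,y'\in\mathbb R^m$, the vector $T(y,y')$ has coordinates $\sum_{b,c}T_{a,b,c}\,y_b\,y'_c$.

### 2.2 Inside and Outside Probabilities

Fix a sentence $x_1\cdots x_N$ with $N\ge2$. The span $(i,j)$ has **width** $j-i+1$. Inside vectors are defined by $[\alpha^{i,i}]_a=Q_{a,x_i}$ and

$$\alpha^{i,j}=\sum_{k=i}^{j-1}T(\alpha^{i,k},\alpha^{k+1,j}).\tag{1}$$

The probability of the sentence is $\pi^\top\alpha^{1,N}$. With $\beta^{i,j}$ denoting the usual outside vectors, the marginals are $\mu(a,i,j)=[\alpha^{i,j}]_a[\beta^{i,j}]_a$. They are the input to minimum Bayes-risk decoding (Goodman, 1996).

### 2.3 Passes over the Grammar

**Definition 1** *A sequential parser with $S$ bits of memory has free access to $\pi$ and to the vectors $\alpha^{i,i}$. It sees $T$ only through passes. A pass presents the entries $T_{a,b,c}$ in lexicographic order, and the parser retains at most $S$ bits from one entry to the next. The answer is written after the last pass. The parser may use unlimited computation and random bits, and must be correct with probability at least $2/3$ on every input.*

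When memory is counted in bits, we assume that all parameters are multiples of $2^{-B}$, with $B=\lceil2\log m\rceil$ unless stated otherwise. After multiplying the parameters by $2^B$, all quantities computed below are integers of $\mathcal O(N(B+\log m))$ bits. This is because a sentence has at most $4^Nm^{2N}$ trees, each using $2N$ parameters.

## 3 Matrix Formulation of the Inside-Outside Algorithm

In Eq. 1 each width depends on the preceding one, which suggests that $T$ must be consulted $N-1$ times in succession. However, we can consult $T$ as soon as *one* of its two arguments is known.

**Definition 2** *For $y\in\mathbb R^m$, let $L(y)$ and $R(y)$ be the $m\times m$ matrices*

$$[L(y)]_{a,c}=\sum_bT_{a,b,c}\,y_b,\qquad [R(y)]_{a,b}=\sum_cT_{a,b,c}\,y_c.$$

*To **compile** a span $(i,j)$ is to compute $L^{i,j}=L(\alpha^{i,j})$ and $R^{i,j}=R(\alpha^{i,j})$.*

It follows that

$$T(y,y')=L(y)\,y'=R(y')\,y.\tag{2}$$

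Any number of spans with known inside vectors can be compiled in one pass: when $T_{a,b,c}$ arrives, we add its contribution to two matrix entries for each span. Figure 1 always uses the matrix of the shorter child, so each pass doubles the range of known widths.

---

**Inputs:** Sentence $x_1\cdots x_N$ and parameters $T,Q,\pi$.

**Data structures:** For each span, vectors $\alpha^{i,j},\beta^{i,j}\in\mathbb R^m$ and matrices $L^{i,j},R^{i,j}\in\mathbb R^{m\times m}$.

**Algorithm:**

(Words) Set $[\alpha^{i,i}]_a=Q_{a,x_i}$ for all $a$ and $i$.

(Inside stages) For $t=1,\dots,\lfloor\log N\rfloor$:

1. In one pass, compile all spans with width in $[2^{t-1},2^t)$.
2. For each span $(i,j)$ with width $w\in[2^t,2^{t+1})$, by increasing width, set

$$\alpha^{i,j}=\sum_{\substack{i\le k<j\\k-i+1\le w/2}}L^{i,k}\alpha^{k+1,j}+\sum_{\substack{i\le k<j\\k-i+1>w/2}}R^{k+1,j}\alpha^{i,k}.$$

(Outside stage) In one pass, compile the remaining spans. Set $\beta^{1,N}=\pi$. For the other spans, by decreasing width, set

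$$\beta^{i,j}=\sum_{k<i}(L^{k,i-1})^\top\beta^{k,j}+\sum_{k>j}(R^{j+1,k})^\top\beta^{i,k}.$$

(Marginals) Return $\mu(a,i,j)=[\alpha^{i,j}]_a[\beta^{i,j}]_a$.

**Figure 1:** The inside-outside algorithm with doubling stages. The tensor $T$ is used only to compile spans.

---

**Theorem 1** *For every PCFG in Chomsky normal form and every sentence, the algorithm in Figure 1 computes all inside vectors in $\lfloor\log N\rfloor$ passes, and all marginals in one further pass. It stores $\mathcal O(m^2N^2)$ numbers. If $T$ has $G$ nonzero entries, it performs $\mathcal O(GN^2+m^2N^3)$ arithmetic operations.*

**Proof:** We claim that after stage $t$, all spans of width less than $2^t$ are compiled, and all inside vectors of width less than $2^{t+1}$ are correct. This holds for $t=0$.

Assume the claim for $t-1$. The vectors needed in step 1 of stage $t$ are then available. In step 2, the child whose matrix is used has width at most $w/2<2^t$, so it has been compiled. The other child has width less than $w$, so its inside vector is known. By Eq. 2, the sum equals that of Eq. 1. This proves the claim, and the stages reach every span because $N<2^{\lfloor\log N\rfloor+1}$.

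For the outside stage, $[L(y)^\top\beta]_c=\sum_{a,b}\beta_aT_{a,b,c}y_b$ and $[R(y)^\top\beta]_b=\sum_{a,c}\beta_aT_{a,b,c}y_c$. The recursion in the figure is therefore the usual outside recursion.

Each span is compiled once, at cost $\mathcal O(G+m^2)$. The remaining work consists of $\mathcal O(N^3)$ matrix-vector products. ■

The proof uses only the laws of a commutative semiring, so it also applies to recognition and to Viterbi scores.

## 4 Fast Matrix Multiplication for the Inside-Outside Algorithm

All work involving $T$ is now collected into a few large batches. In this section we show that, for short sentences, a batch costs little more than reading $T$.

### 4.1 Rectangular Products

We use the following result, with $\gamma=0.32$. For every $\epsilon>0$, an $m\times m$ matrix can be multiplied by an $m\times\lceil m^\gamma\rceil$ matrix in $\mathcal O(m^{2+\epsilon})$ arithmetic operations, by recursive use of a fixed bilinear algorithm with rational coefficients. Coppersmith (1982) first proved this for a positive $\gamma$. The value used here follows from Vassilevska Williams et al. (2024).

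### 4.2 Parsing with Rectangular Products

**Theorem 2** *Fix $\epsilon>0$. For every PCFG in Chomsky normal form, all inside vectors, outside vectors and marginals can be computed exactly in*

$$\mathcal O\big(m^{3+\epsilon}+m^{2.68+\epsilon}N^2+m^2N^3\big)$$

*arithmetic operations. This is $\mathcal O(m^{3+\epsilon})$ when $N\le m^{0.16}$. If the parameters are multiples of $2^{-B}$, for any $B\ge1$, and $N\le m^{0.1}$, then $\mathcal O((m^3B)^{1+\epsilon})$ bit operations suffice.*

**Proof:** Suppose that pass $t$ compiles $n_t$ spans, and make their inside vectors the columns of a matrix $Y$. View $T$ as an $m^2\times m$ matrix with rows indexed by $(a,c)$ and columns by $b$. Its product with $Y$ lists the required matrices $L^{i,j}$. Exchanging $b$ and $c$ gives the matrices $R^{i,j}$.

Cut the first factor into $m$ square blocks, and cut $Y$ into groups of at most $\lceil m^\gamma\rceil$ columns. The pass then costs $\mathcal O(m^{3+\epsilon}(1+n_t/m^\gamma))$. Since $\sum_tn_t\le N^2$, all passes together cost

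$$\mathcal O\big(m^{3+\epsilon}(\log N+N^2/m^\gamma)\big).$$

If $N\le m$, the factor $\log N$ is absorbed by starting from a smaller $\epsilon$. Otherwise it is dominated by $N^2/m^\gamma$. The rest of Figure 1 costs $\mathcal O(m^2N^3)$.

For the bit bound, scale the parameters to integers as in Section 2.3, and let $B'=B+\lceil\log m\rceil$. Write each inside vector in base $2^{B'}$, and give each of its $\mathcal O(N)$ digit vectors its own column of $Y$. There are $\mathcal O(N^3)=\mathcal O(m^\gamma)$ columns in total, so compilation still takes $\mathcal O(m^{3+\epsilon})$ operations. The recursion has depth $\mathcal O(\log m)$. After its denominators are cleared, it therefore handles integers of $\mathcal O(B')$ bits.

Reassembling the digits and running the rest of the algorithm takes $\mathcal O(m^2N^3)$ operations on integers of $\mathcal O(NB')$ bits, and $m^2N^4\le m^{2.4}$. Fast integer multiplication gives the stated bound. ■

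Already for $N=2$, the sentence probability depends on all $m^3$ entries of $T$. The exponent 3 is therefore optimal for arithmetic algorithms that take the full tensor as input.

A recent preprint gives $\gamma=0.465$ (OpenAI, 2026). With that value, the same proof extends the range $N\le m^{0.16}$ to $N\le m^{0.23}$.

## 5 Optimality of the Number of Passes

We first bound a communication game in which random maps are composed. We then encode the game in a grammar.

### 5.1 Chains of Random Maps

**Definition 3** *A random map $F:\{0,1\}^n\to\{0,1\}^n$ is **$(K,D)$-independent** if every set of more than $K$ points contains $D$ points at which the values of $F$ are independent and uniform.*

Fix such a map, with $K\ge1$, and an integer $d\ge1$. The **chain game** has $d$ levels with independent inputs. The input of level 1 is a uniform $z_1\in\{0,1\}^n$. The input of level $\ell\ge2$ is a copy $F_\ell$ of $F$, and we set $z_\ell=F_\ell(z_{\ell-1})$.

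Each level is owned by one player, and consecutive levels have different owners. A player sees only the inputs of the levels it owns. The players write messages on a common board, with the order of speakers and the message lengths fixed in advance. They win if a specified function of the final board equals $z_d$. The order of speakers is **complete** if it contains the owners of levels $1,\dots,d$ as a subsequence.

Define

$$\eta=\frac1{10d},\qquad\theta=\frac\eta K,\qquad g=\eta\,(n+\log\theta)-1,$$

and assume $g>0$. In particular, $\theta>2^{-n}$. A value is **heavy** for a distribution if its probability exceeds $\theta$. An event $E$ **exposes** a point $z$ if, in the distribution of $F(z)$ given $E$, the heavy values have total probability more than $\eta$.

**Lemma 1** *An event of probability more than $2^{-Dg}$ exposes at most $K$ points.*

**Proof:** All entropies are taken given the event. Suppose $z$ is exposed, with heavy values of total probability $\lambda>\eta$. There are fewer than $1/\theta$ heavy values, so the entropy of $F(z)$ is at most

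$$1+\lambda\log(1/\theta)+(1-\lambda)n\le n-g.$$

If more than $K$ points are exposed, choose $D$ of them as in Definition 3. By subadditivity, the tuple of their values has entropy at most $D(n-g)$. But each tuple has unconditional probability $2^{-Dn}$, and hence conditional probability less than $2^{-D(n-g)}$. The entropy therefore exceeds $D(n-g)$, a contradiction. ■

**Lemma 2** *Suppose that a protocol writes $C$ bits, that its order of speakers is not complete, and that*

$$C+dn+\log(1/\eta)<Dg.\tag{3}$$

*Then it wins with probability less than $1/3$.*

**Proof:** By fixing its random bits, we may assume that the protocol is deterministic.

Let $t_1$ be the first turn of the owner of level 1. Let $t_{\ell+1}$ be the first turn after $t_\ell$ of the owner of level $\ell+1$. This sequence stops before $t_d$. Appending empty turns if necessary, we may assume that $t_1,\dots,t_{d-1}$ exist and that $t_d$ does not.

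Require the speaker at turn $t_\ell$ to write $z_\ell$ as well. This is possible because $z_1$ is an input and, for $\ell\ge2$, the value $z_{\ell-1}$ is already on the board. The board now has at most $C+dn$ bits.

Each message constrains only the input of its speaker. Consequently, given the board, the inputs of different players remain independent, and a message changes only the conditional distribution of its speaker's input.

For $\ell<d$, let $W_\ell$ be the board just before turn $t_\ell$, and let $W_d$ be the final board. Let $H_\ell$ be the event that $z_\ell$ is heavy for its distribution given $W_\ell$. We prove by induction that

$$\Pr[H_\ell]\le3(\ell-1)\eta.$$

The owner of level 1 has not spoken in $W_1$. Thus $z_1$ is still uniform, and $\Pr[H_1]=0$.

Now let $\ell<d$. The owner of level $\ell+1$ is silent between $W_\ell$ and $W_{\ell+1}$, so $F_{\ell+1}$ has the same distribution given either board. Moreover, $W_{\ell+1}$ determines the values $w$ of $W_\ell$ and $z$ of $z_\ell$. The distribution of $z_{\ell+1}$ given $W_{\ell+1}$ is therefore that of $F_{\ell+1}(z)$ given $W_\ell=w$.

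Apply the notion of exposure to the map $F_{\ell+1}$ and the event $W_\ell=w$. If $H_{\ell+1}$ occurs and $H_\ell$ does not, one of the following happens.

1. The board $w$ has probability at most $2^{-Dg}$. Such boards have total probability at most $2^{C+dn-Dg}<\eta$.
2. The board $w$ has larger probability, and $z_\ell$ is exposed but not heavy. By Lemma 1, this has probability at most $K\theta=\eta$.
3. The point $z_\ell$ is not exposed, but $z_{\ell+1}$ is heavy. By definition, this has probability at most $\eta$.

This completes the induction. Finally, the answer is determined by $W_d$, so it is correct with probability at most $\Pr[H_d]+\theta\le3d\eta<1/3$. ■

### 5.2 Exact Parsing

A dense grammar computes polynomial maps. For an integer $s\ge1$, let $F^{(s)}$ be the random map

$$[F^{(s)}(z)]_a=\sum_{b_1,\dots,b_s\in[n]}M_{a,b_1,\dots,b_s}\,z_{b_1}\cdots z_{b_s}\bmod2,$$

where the entries of $M$ are independent uniform bits. The next lemma is a weak form of known rank bounds for low-degree polynomials (Ben-Eliezer et al., 2012).

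**Lemma 3** *For $n\ge10s$, the map $F^{(s)}$ is $(K,D)$-independent with $K=2^{n/2}$ and $D=\binom{\lceil n/10\rceil}{s}$.*

**Proof:** Let $A\subseteq\{0,1\}^n$ have more than $2^{n/2}$ points. The Sauer–Shelah lemma states that a set of more than $\sum_{i\le k}\binom ni$ points realizes every bit pattern on some $k+1$ coordinates (Sauer, 1972). Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the set $A$ realizes every pattern on a set $I$ of $\lceil n/10\rceil$ coordinates.

The $D$ products of $s$ distinct variables from $I$ are therefore linearly independent functions on $A$, over $\mathbb F_2$. Hence the matrix with rows $z^{\otimes s}$, $z\in A$, has rank at least $D$. Choose $D$ independent rows. Each coordinate of $F^{(s)}$ is an independent uniform linear function of $z^{\otimes s}$, so the values at the chosen points are independent and uniform. ■

We can now determine the number of passes exactly.

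**Theorem 3** *Fix $\sigma\in(1,3)$ with $\sigma\ne2$. There is $\delta>0$ such that the following holds for all large $m$ and all $2\le N\le m^\delta$. The least number of passes in which a sequential parser with $m^\sigma$ bits of memory can compute all inside vectors exactly is*

$$\begin{cases}N-1&\text{if }1<\sigma<2,\\ \lfloor\log N\rfloor&\text{if }2<\sigma<3.\end{cases}$$

**Proof:** *Upper bounds.* Evaluating Eq. 1 with one pass per width takes $N-1$ passes and $\mathcal O(mN^3\log m)$ bits. The algorithm of Theorem 1 uses $\mathcal O(m^2N^3\log m)$ bits. For small $\delta$, these fit in the respective memories.

*The grammar.* If $\sigma<2$, let $s=1$ and $d=N-1$. If $\sigma>2$, let $s=2$ and $d=\lfloor\log N\rfloor$. Set $n=\lfloor(m-1)/d\rfloor$. Consider the chain game for $F^{(s)}$ with one player per level, where player $\ell\ge2$ holds the coefficient array $M^\ell$ of $F_\ell$.

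There are two words, $x$ and $\bar x$. A nonterminal $e$ rewrites to $x$ with probability 1. For $\ell\in[d]$ and $a\in[n]$ there is a nonterminal $(\ell,a)$, and unused nonterminals bring the total to $m$. The binary rules are as follows, with $\ell\ge2$:

$$\begin{aligned}
(1,a)&\to e\ e&&\text{if }[z_1]_a=1,\\
(\ell,a)&\to(\ell-1,b)\ e&&\text{if }s=1\text{ and }M^\ell_{a,b}=1,\\
(\ell,a)&\to(\ell-1,b)\ (\ell-1,c)&&\text{if }s=2\text{ and }M^\ell_{a,b,c}=1.
\end{aligned}$$

Each binary rule has probability $2^{-B}\le m^{-2}$. Every nonterminal other than $e$ gives its remaining probability to $\bar x$. The sentence is $x^N$, and $\pi$ is any fixed distribution. The freely accessible inputs thus carry no information about the game.

Let $w_\ell=\ell+1$ if $s=1$, and $w_\ell=2^\ell$ if $s=2$. Consider the trees with root $(\ell,a)$ whose words are all $x$. By induction on $\ell$, each has width $w_\ell$, and their number is congruent to $[z_\ell]_a$ modulo 2. Each has probability $2^{-B(w_\ell-1)}$. Since $w_d\le N$, the inside vector $\alpha^{1,w_d}$ determines $z_d$.

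*The protocol.* Number the nonterminals by decreasing level, with $e$ and the unused ones last. The players simulate a pass in the order $d,d-1,\dots,1$. Each runs the parser on the rules of its own level and writes the resulting memory on the board.

An increasing sequence of speakers takes at most one turn from each pass. With fewer than $d$ passes, the order is therefore not complete, and $C\le d^2m^\sigma$.

For $\delta<1/2$ we have $n/d\to\infty$. Lemma 3 then gives $g=\Omega(n/d)$ and

$$Dg=\Omega(n^{s+1}/d)=\Omega(m^{s+1}/d^{s+2}).$$

Since $d\le m^\delta$, Eq. 3 holds for large $m$ whenever $\delta<(s+1-\sigma)/(s+4)$. By Lemma 2, the parser succeeds with probability less than $1/3$, a contradiction. ■

### 5.3 Approximate Parsing

The preceding proof reads a parity from an exact probability. A different encoding gives a logarithmic bound that does not depend on precision.

**Theorem 4** *Fix $\sigma\in(0,3)$. There are constants $\kappa>1$ and $\delta>0$ such that the following holds for all large $m$ and all $2\le N\le m^\delta$. A sequential parser with $m^\sigma$ bits of memory that decides whether a sentence of at most $N$ words has positive probability needs more than $\log_\kappa(N/2)$ passes. The same bound therefore holds for approximating that probability within any finite factor.*

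**Proof:** Choose an integer $h$ and a number $\rho$ with $\sigma<\rho<3h/(h+1)$. Set $\kappa=3h$ and $d=\lfloor\log_\kappa(N/2)\rfloor+1$. Let $q$ be the largest integer with

$$9hd\,2^{(h+1)q}+1\le m,$$

and put $n=3hq$. We use the chain game for a uniformly random function $F$, with one player per level. This function is $(K,K)$-independent for $K=\lceil m^\rho\rceil$.

View $z\in\{0,1\}^n$ as three *parts* $z^1,z^2,z^3$, each consisting of $h$ *digits* of $q$ bits. Below, $i\in[3]$ and $t\in[h]$, the letters $u,v,w$ range over parts, $y$ ranges over digits, and $f$ ranges over strings of 1 to $h$ digits. Besides $e$, the grammar has three kinds of nonterminals, each standing for an assertion:

- $P(\ell,i,f)$: the string $f$ is a prefix of $z_\ell^i$.
- $X(\ell,i,t,y)$: digit $t$ of $z_\ell^i$ is $y$.
- $Y(\ell,i,t,y,u)$: digit $t$ of part $i$ of $F_\ell(u,z_{\ell-1}^2,z_{\ell-1}^3)$ is $y$.

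Level 1 has only the symbols $P(1,i,w)$, with the rules $P(1,i,z_1^i)\to e\ e$. For $\ell\ge2$, we identify $P(\ell,i,y)$ with $X(\ell,i,1,y)$ and use the rules

$$\begin{aligned}
Y(\ell,i,t,y,u)&\to P(\ell-1,2,v)\ P(\ell-1,3,w),\\
X(\ell,i,t,y)&\to P(\ell-1,1,u)\ Y(\ell,i,t,y,u),\\
P(\ell,i,fy)&\to P(\ell,i,f)\ X(\ell,i,t,y).
\end{aligned}$$

The first rule is present when digit $t$ of part $i$ of $F_\ell(u,v,w)$ is $y$. The second is always present. The third is present when $f$ has $t-1$ digits. By the choice of $q$, there are at most $m$ nonterminals. Probabilities, padding and numbering are as in Theorem 3, and the rules of each level depend only on that level's input.

Induction through the three rules shows that a nonterminal derives a string in $x^*$ exactly when its assertion is true. For $P(\ell,i,z_\ell^i)$, that string has length $2\kappa^{\ell-1}$, since each of the $h$ digits uses three parts from the preceding level.

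Take the sentence consisting of $2\kappa^{d-1}\le N$ copies of $x$. To learn one bit of $z_d^i$, let $\pi$ be uniform over the symbols $P(d,i,w)$ for which $w$ has a 1 in that position. The sentence has positive probability exactly when the bit is 1. Run $\mathcal O(\log n)$ copies of the parser for each of the $n$ bits, in the same passes, and take majorities. This recovers $z_d$ with probability at least $2/3$.

If there are fewer than $d$ passes, we obtain a protocol whose order is not complete, with $C=m^\sigma(\log m)^{\mathcal O(1)}$. We have

$$n=\Big(\frac{3h}{h+1}-o(1)\Big)\log m,$$

so $n+\log\theta\ge\tau\log m$ for a constant $\tau>0$ depending only on $h$ and $\rho$. Also $d\le1+\delta\log m$. Taking $\delta=\tau/40$ gives $g\ge1$ for large $m$. Then $Dg\ge m^\rho$ and Eq. 3 holds, which contradicts Lemma 2. ■

## 6 Discussion

We close with three extensions and the limits of the results.

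### 6.1 Longer Rules

Cohen et al. (2013) point out that general dynamic programs involve tensors of higher order. For these, the memory determines the base of the logarithm. Consider PCFGs whose non-lexical rules have between 2 and $k$ nonterminals on the right, for fixed $k$. A pass lists the rules grouped by left-hand side, and $B=\lceil k\log m\rceil$.

**Theorem 5** *Fix an integer $s$ with $2\le s\le k$, and fix $\sigma\in(s,s+1)$. There is $\delta>0$ such that, for all large $m$ and all $2\le N\le m^\delta$, the least number of passes in which a sequential parser with $m^\sigma$ bits can compute all inside vectors of such grammars exactly is $\lfloor\log_s(N/2)\rfloor+1$.*

**Proof:** Suppose that after $t$ passes all inside vectors of width less than $2s^t$ are known, as is true for $t=0$. In any division of a span of width less than $2s^{t+1}$ into children, at most $s-1$ children have unknown vectors. In the next pass, for every such division, contract the rule tensor with the known vectors. This leaves $\mathcal O(N^{k+1})$ tensors with at most $m^s$ entries each, which fit in memory for small $\delta$. They determine all inside vectors of width less than $2s^{t+1}$, by increasing width. This gives the upper bound.

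For the lower bound, repeat the proof of Theorem 3 with $F^{(s)}$ and $d=\lfloor\log_s(N/2)\rfloor+1$. For $\ell\ge2$, include the rule $(\ell,a)\to(\ell-1,b_1)\cdots(\ell-1,b_s)$ when $M^\ell_{a,b_1,\dots,b_s}=1$. The widths become $w_\ell=2s^{\ell-1}$, and the verification of Eq. 3 is unchanged. ■

### 6.2 Other Reading Orders

The logarithmic bound in Theorem 3 survives, up to a factor of 2, if each pass visits the left-hand sides in its own order, fixed in advance.

To see this, let $d=\lfloor\log N\rfloor$ and suppose there are $p<d/2$ passes. We use a halving argument in the style of Alon and Maass (1988). Reserve $e$ and split the other nonterminals evenly into two sets. For each pass in turn, scan its order until at least half of one set has appeared. Keep the seen members of that set and the unseen members of the other. The final sets have size $\Omega(m/2^p)=\Omega(m/\sqrt N)$, and in every pass one wholly precedes the other.

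Place the odd levels in one set and the even levels in the other, so that $n=\Omega(m/(d\sqrt N))$. Two players can then simulate the parser in $2p<d$ turns. Their order is not complete, and Lemma 2 applies after decreasing $\delta$.

### 6.3 Decomposed Grammars

In the grammar used for $s=1$, every binary rule has right child $e$. Its tensor is therefore a sum of at most $m$ nonnegative rank-one terms, one per left-hand side. The proof is unchanged if a pass lists these terms in the same order.

Thus, in the range of Theorem 3 with $\sigma<2$, exact parsing needs $N-1$ passes even when the grammar is supplied as a decomposition of rank at most $m$. In that range a decomposition can shorten each pass, but it cannot in general reduce their number.

### 6.4 Limitations

Theorem 2 is almost linear in the input only for dense grammars and short sentences. It relies on asymptotically fast matrix multiplication, and we make no claim about its practical speed. Theorem 1 needs only ordinary arithmetic, but its workspace is smaller than a dense grammar only when $N^2$ is small compared with $m$. The lower bounds concern worst-case inputs. They do not cover random access to the rules, or information computed from the grammar in advance.

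## 7 Conclusion

Applying the rule tensor to the shorter child first reduces the number of passes in the inside algorithm from $N-1$ to $\lfloor\log N\rfloor$, with no loss of accuracy. For dense grammars and $N\le m^{0.16}$, exact inference then takes time almost linear in the size of the grammar. For sequential parsers and short sentences, the old and new pass counts are both optimal, and memory quadratic in the number of nonterminals is the threshold between them.
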